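# How Much Signal Is in the Spam? A Sharp Threshold and Bayes-Optimal Learning of Rankings and Worker Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons collected from crowdworkers mix careful answers with random and inverted ones. We ask how many comparisons are needed to rank $K$ items judged by $M$ workers of unknown reliability, with no gold standard, and how accurate an efficient algorithm can then be.

In the Boltzmann-rational model, nontrivial ranking is possible in polynomial time above $N=\sqrt{MK}/(2\lambda)$ comparisons, where $\lambda$ is an explicit eigenvalue. For symmetric competencies this order is necessary. The constant is exact for a class that includes uniform competencies with uniform rewards on $[-0.1,0.1]$.

Our main result holds for every reward range. Once $N\ge C(K+\sqrt{MK})$, a polynomial-time algorithm attains the Bayes-optimal Kendall's tau and the Bayes-optimal error in worker reliability, up to an arbitrarily small additive term. It is not told the reward distribution, the competency distribution or the link function. With a large enough constant number of comparisons per item, the same algorithm is optimal for nonparametric mixtures of honest, random, position-biased and adversarial workers.

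## 1 Introduction

Rankings for search, recommendation and language-model evaluation are often built from pairwise judgments bought on crowdsourcing platforms. Some workers judge carefully, some click at random, and some invert their answers. Questions with known answers can expose the unreliable ones, but such a gold standard is expensive and may not exist.

Shejole et al. (2026) ask whether reliability can instead be learned together with the rewards. In their Boltzmann-rational model, a worker with competency $\beta_s\in[-1,1]$ prefers item $i$ to item $j$ with probability
$$
\frac1{1+e^{-\beta_s(r_i-r_j)}}.
$$
They derive an EM algorithm and analyze its convergence to a stationary point, using rewards in $[-0.1,0.1]$ and order $MK$ comparisons.

Their experiments suggest that much more is true. With competencies uniform on $[-1,1]$, where pooled votes are pure noise, they obtain good rankings from a handful of comparisons per worker. The experiments also expose two difficulties. On sparse data, fitting competencies can be worse than ignoring them. On real data, the best worker model changes with the dataset.

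In this work we study the sparse regime directly. Each item and each worker takes part in a bounded expected number of comparisons, so no individual parameter can be estimated consistently. We prove two results.

1. **The optimal accuracy is attainable efficiently, without a worker model** (Theorem 1). From $C(K+\sqrt{MK})$ comparisons, our algorithm asymptotically matches every competitor on both the ranking and the reliabilities. The competitor may know the true model, use unlimited computation, and hold gold answers for $o(K)$ items.
2. **The signal appears at a sharp threshold** (Theorem 2). Nontrivial ranking is efficiently possible above $\sqrt{MK}/(2\lambda)$. For the competency law in the experiments of Shejole et al., with uniform rewards on the range used in their theory, it is impossible below this value.

The main technical step is a contraction for belief propagation with continuous rewards and function-valued worker types. An item with $d$ informative comparisons has a posterior of width about $d^{-1/2}$. We show that the squared influence of one comparison on this posterior is bounded by the *cube* of its width. The $d$ influences are orthogonal, so their total is about $d^{-1/2}$.

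It follows that an item's posterior is essentially determined by its neighborhood and a crude split of the items into high and low rewards. The best way to use a neighborhood can then be learned from held-out workers.

## 2 Related Work

The model of Bradley and Terry (1952) treats all workers alike. Chen, Gao and Zhang (2022) determine its minimax ranking rate when degrees grow. CrowdBT (Chen et al., 2013) and FactorBT (Bugakova et al., 2019) add worker-specific errors and biases.

Jin et al. (2020) introduce the HBTL and HTCV models, of which the first is the Boltzmann-rational model. They prove local convergence of alternating gradient descent to an error of order $K^2\log(MK^2)/N$. Xu et al. (2026) prove asymptotic normality of the maximum likelihood estimator with $K$ and $M$ fixed. These results do not identify the best achievable accuracy at bounded degree.

The closest work is Ok et al. (2016), who prove that belief propagation is optimal for crowdsourced binary labels. They assume a known reliability distribution, a crowd that is correct on average, and a degree above a constant depending on the workload. Theorem 1 treats continuous rewards and an unknown crowd that may have no average signal. For Boltzmann-rational crowds its constant does not depend on the workload.

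The comparison of noisy and exact information on the boundary of a tree comes from Mossel, Neeman and Sly (2016). Abbe et al. (2021) and Gu and Polyanskiy (2023) develop it further for finite label sets. Cantwell and Moore (2022) derive belief propagation for rankings by the cavity method, without worker heterogeneity or an optimality proof. Our initialization uses Grothendieck's inequality as in Guédon and Vershynin (2016).

Karger, Oh and Shah (2014) identify a spectral barrier for binary crowdsourcing. The scale $\sqrt{MK}$ also appears in bipartite block models (Florescu and Perkins, 2016) and long matrix completion (Stephan and Zhu, 2024). Our threshold algorithm adapts the path counts of Massoulié (2014) and Hopkins and Steurer (2017). Our converse uses the conditioned second moment method (Banks et al., 2016; Perry et al., 2018). Its new ingredient is a sharp entropy inequality for the logistic comparison kernel.

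**Organization.** Section 3 states the model, Section 4 the algorithm, and Section 5 the guarantees. Section 6 concludes. The proofs are in the appendices.

## 3 Problem Formulation

Rewards $r_1,\dots,r_K$ are drawn independently from an atomless law $P$ on $[-R,R]$. Each worker has a response function $F_s:[-R,R]^2\to[-1,1]$, drawn independently from a law $\Pi$ that we call the *crowd*.

The dataset contains a Poisson number of comparisons with mean $N$. Each picks a worker $s$, a left item $i$ and a right item $j$ independently and uniformly. Its outcome $Y\in\{\pm1\}$ has mean $F_s(r_i,r_j)$, where $+1$ means that the left item won. We let $K\to\infty$ with
$$
2N/K\to d,\qquad N/M\to m,\qquad d,m\in(0,\infty),
$$
and write $\bar m=\min(m,1)$.

The expected net win of an item with reward $x$ before a worker $F$ is
$$
b_F(x)=\tfrac12\int\big(F(x,y)-F(y,x)\big)\,dP(y).
$$
Note that $\int b_F\,dP=0$. Let $\|F\|_*$ be the largest sup norm among $F,\partial_xF,\partial_yF,\partial_x\partial_yF$, all assumed continuous.

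**Definition (Regular crowd).** A crowd is *regular* if, for some $\kappa,L>0$:

1. $|F|\le1-\kappa$ and $\|F\|_*\le L$ almost surely;
2. $b_F$ is almost surely monotone, in either direction, with constants allowed;
3. with positive probability, $b_F'$ has no zero.

A *Boltzmann-rational crowd* has $F(x,y)=\tanh(\beta(x-y)/2)$, with $\beta\in[-1,1]$ not almost surely zero. It is regular for every $R$. So are nontrivial HTCV and CrowdBT crowds with bounded parameters, and mixtures of all these. Regularity is preserved by adding any fraction below one of random or position-biased spammers obeying condition 1.

For a regular crowd, let $\lambda$ be the largest eigenvalue on $L^2(P)$ of the kernel
$$
T(x,y)=\mathbb E\,[b_F(x)b_F(y)].
$$
Its eigenfunction $g$ can be taken strictly increasing (Lemma 3). We denote the zero of $g$ by $x_0$.

A ranking $\pi$ is scored by Kendall's tau,
$$
\tau(\pi)=\frac1{K(K-1)}\sum_{i\ne j}\operatorname{sgn}(\pi_i-\pi_j)\operatorname{sgn}(r_i-r_j).
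$$
The *reliability* of a worker is the probability of a correct answer minus that of a wrong one:
$$
\rho(F)=\iint F(x,y)\operatorname{sgn}(x-y)\,dP(x)\,dP(y).
$$
In the Boltzmann-rational model it is strictly increasing in $\beta$ and unaffected by the scaling ambiguity between $\beta$ and $r$.

The data cannot distinguish $(\beta,r)$ from $(-\beta,-r)$. We therefore use $|\tau|$, and score estimates $\hat\rho\in[-1,1]^M$ by
$$
\mathcal L(\hat\rho)=\min_{\pm}\frac1M\sum_s\big(\pm\hat\rho_s-\rho(F_s)\big)^2 .
$$

## 4 SelfGrade Algorithm

The algorithm describes each item and worker by a finite signature. It then uses held-out data to learn what the signatures mean. Its only parameter is a depth $t$. Put $n_t=2^{t^2}$ and $J=t2^{n_t}$.

> **Algorithm 1: SelfGrade**
>
> 1. Set aside $\lceil M/\log K\rceil$ workers as *graders*. Set aside each remaining comparison with probability $1/\log K$ as a *test*. The rest are the *main data*.
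> 2. Draw $J$ independent *halves*, each containing every main comparison with probability $1/2$. Apply the split step to each, obtaining $z^1,\dots,z^J\in\{\pm1\}^K$.
> 3. Compute every item's and worker's signature from the main data.
> 4. Use the graders to obtain a set $\mathcal A$ of *anchor* items with scores $\bar\xi_i$.
> 5. Consider the rankings obtained by ordering the signatures and breaking ties by index. Output the one, $\hat\pi$, with the largest Kendall agreement with $\bar\xi$ on $\mathcal A$.
> 6. Output as $\hat\rho_s$ the average of $Y\operatorname{sgn}(\bar\xi_i-\bar\xi_j)$ over tests between two anchors made by workers with the signature of $s$. An empty average is zero.

For fixed $t$ the number of signatures is bounded, so the running time is polynomial in $K$.

### 4.1 Split step

Pair off each worker's comparisons at random, and let $n$ be the total number of pairs. For a comparison $e$ between $i$ and $j$, put $v_e=Y_e(\mathbf e_i-\mathbf e_j)/2$. Form
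$$
A=\frac Kn\sum_{\text{pairs }(e,f)}v_ev_f^\top .
$$
Multiplying two answers of one worker cancels that worker's sign. With $B=\max\{1,(n/K)^{1/4}\}$, solve
$$
\max\ \langle A,X\rangle\quad\text{subject to}\quad X\succeq0,\quad \operatorname{tr}X=1,\quad X_{ii}\le B/K. \tag{1}
$$
Return the signs of a top eigenvector of the solution.

### 4.2 Signature step

The depth-$0$ neighborhood of an item is the item alone, called a *leaf*. To explore an item to depth $t+1$, reveal its comparisons, then the other comparisons of the workers who made them. Explore each newly found item to depth $t$. To explore a worker to depth $t$, reveal its comparisons and explore their items to depth $t$.

Nodes other than leaves are *interior*. A neighborhood is a *tree* if no node is found twice.

Suppose a node's depth-$t$ neighborhood is a tree with at most $n_t$ comparisons, and some half contains none of them. Let $j$ be the first such half. The *signature* records $j$, the shape of the tree including left and right positions, its outcomes, and the labels $z^j$ of its leaves. All other nodes receive a null signature.

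### 4.3 Grading step

Each grader with at least two comparisons gives one grade. Choose a random side of its first comparison, and let $W=\pm1$ record whether the item on that side won. If the second comparison has left item $k$, right item $l$ and outcome $Y'$, the chosen item receives the grade
$$
\xi=W\,Y'\,(z^1_k-z^1_l)/2. \tag{2}
$$
The anchors are the items with at least $\lceil\log\log K\rceil$ grades. The score $\bar\xi_i$ is the average grade of $i$.

## 5 Optimality Analysis

### 5.1 Bayes optimality

The neighborhood of a random node converges to a random tree. In it, interior items have Poisson$(d)$ further comparisons and workers have Poisson$(m)$ further comparisons. Rewards and response functions are independent draws from $P$ and $\Pi$.

A *channel* is a law $Q$ of a pair $(x,z)$ with $x\sim P$ and $z\in\{\pm1\}$. It is *good* if $z$ or $-z$ differs from $\operatorname{sgn}(x-x_0)$ with probability at most $\eta$. Here $\eta>0$ depends only on $(P,\Pi)$ and is fixed in Appendix B.

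On the depth-$t$ item tree, let $\mu_t$ be the posterior of the root's reward given the outcomes and the leaves' true rewards. Let $\mu_t^Q$ be the posterior when the leaves reveal only independent labels from $Q$. Define $\bar F_t$ and $\bar F_t^Q$ likewise as the posterior means of $F$ on the worker tree. We compare laws on $[-R,R]$ by the $L^2$ distance $\|\cdot\|$ between their distribution functions.

We assume one of the following, with $C$ a large enough constant depending only on $(P,\Pi)$:
$$
\begin{aligned}
&\text{the crowd is Boltzmann-rational and } N\ge C\big(K+\sqrt{MK}\big);\\
&\text{the crowd is regular and } d\ge C\max(m^4,m^{-3}).
\end{aligned}\tag{3}
$$

**Lemma 1.** *Under (3), there is $C'=C'(P,\Pi,m)$ such that, for every good $Q$ and every $t$,*
$$
\mathbb E\|\mu_t-\mu_t^Q\|^2+\mathbb E\|\bar F_t-\bar F^Q_t\|_*^2\le C'2^{-t}.
$$

Thus one noisy bit per distant item is as useful as its exact reward.

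An *informed estimator* may use the data, the laws $P$ and $\Pi$, and the true parameters of fixed sets of $o(K)$ items and $o(M)$ workers. It may be randomized, and its running time is unrestricted.

**Theorem 1.** *Under (3), there are numbers $\varepsilon_t\to0$ such that SelfGrade at depth $t$ satisfies, for every informed estimator $(\tilde\pi,\tilde\rho)$,*
$$
\limsup_{K\to\infty}\mathbb E\big(|\tau(\tilde\pi)|-|\tau(\hat\pi)|\big)_+\le\varepsilon_t,
\qquad
\limsup_{K\to\infty}\mathbb E\big(\mathcal L(\hat\rho)-\mathcal L(\tilde\rho)\big)_+\le\varepsilon_t .
$$
*If $P$ has a bounded density, then also*
$$
\limsup_{K\to\infty}\mathbb E\big(1-|\tau(\hat\pi)|\big)\le C(d\bar m)^{-1/2}+\varepsilon_t .
$$

Condition (3) does not depend on $t$. The gap to the optimum therefore vanishes at a fixed number of comparisons per item. When $M$ is much larger than $K$, the condition allows most workers to make no comparison at all.

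### 5.2 The sharp threshold

Consider a Boltzmann-rational crowd in which $\beta$ is symmetric, and identify $\Pi$ with the law of $\beta$. Set $\Lambda=\lambda$ if
$$
R\le0.1,\quad P\text{ is symmetric},\quad\text{and}\quad
\mathbb EX^2\ge\tfrac13,\ \ \mathbb EX^4\le2(\mathbb EX^2)^2\ \text{ for both }X=\beta\text{ and }X=r/R. \tag{4}
$$
Set $\Lambda=1$ otherwise. Uniform laws satisfy the moment conditions.

For a law $\mu$ of $(\beta,\beta')$ and a law $\nu$ of $(x,x')$, define
$$
\Phi(\mu,\nu)=\int F_\beta(x,y)F_{\beta'}(x',y')\,d\mu(\beta,\beta')\,d\nu(x,x')\,d\nu(y,y').
$$
Let $I(\mu)=D(\mu\|\Pi\otimes\Pi)$ and $I(\nu)=D(\nu\|P\otimes P)$, where $D$ is relative entropy.

**Lemma 2.** *If both marginals of $\mu$ are $\Pi$ and both marginals of $\nu$ are $P$, then $\Phi(\mu,\nu)\le4\Lambda\sqrt{I(\mu)I(\nu)}$.*

**Theorem 2.** *Fix $\epsilon>0$.*

*(a) For a regular crowd, if $N\ge(1+\epsilon)\sqrt{MK}/(2\lambda)$, a polynomial-time algorithm has $\liminf\mathbb E|\tau|>0$. Its tuning constants may depend on the model.*

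*(b) For a Boltzmann-rational crowd with symmetric $\beta$, if $N\le(1-\epsilon)\sqrt{MK}/(2\Lambda)$, every ranking computed from the data and $(P,\Pi)$ has $\mathbb E|\tau|\to0$.*

*In particular, under (4) the statistical and computational thresholds both equal $\sqrt{MK}/(2\lambda)$.*

For symmetric competencies, both terms of $K+\sqrt{MK}$ are needed for an accurate ranking. Part (b) gives the second. For the first, a fraction $e^{-d}$ of the items is never compared, so $\limsup\mathbb E|\tau|\le1-e^{-2d}$.

## 6 Conclusion

With order $K+\sqrt{MK}$ comparisons from a Boltzmann-rational crowd, rankings and reliabilities can be learned efficiently and as accurately as the data allow. Neither a gold standard nor knowledge of the model is needed.

The results are asymptotic and assume independent workers. SelfGrade's running time grows very quickly with $t$, so it establishes what is attainable and is not yet a practical replacement for EM. Two questions remain open: the exact statistical threshold outside (4), and efficient optimality between that threshold and condition (3).

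---

# Supplementary Material

Unless stated otherwise, $C,c>0$ depend only on $(P,\Pi)$ and may change between lines. Either case of (3) makes $d\bar m$ as large as we wish. We call the rewards and response functions the *latents*.

## A Analysis of the Split Step

**Lemma 3.** *The eigenvalue $\lambda$ is positive and simple. It has a unit eigenfunction $g$ with $\int g\,dP=0$ and $g'>0$ on $[-R,R]$.*

*Proof.* For nondecreasing $u,v$ that are not $P$-almost surely constant,
$$
\operatorname{Cov}_P(u,v)=\tfrac12\iint(u(x)-u(y))(v(x)-v(y))\,dP\,dP>0. \tag{5}
$$
Changing the sign of $b_F$ does not change $T$, so assume every $b_F$ is nondecreasing. Regularity gives $\lambda>0$.

Let $g$ be a top eigenfunction and put $\alpha_F=\langle b_F,g\rangle$. Then $\lambda g=\mathbb E[\alpha_Fb_F]$, which defines $g$ on the whole interval and shows that it has mean zero. Moreover, $\alpha$ is a top eigenfunction of the kernel $\langle b_F,b_{\tilde F}\rangle$.

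By (5), this kernel is strictly positive on the workers with $b_F\ne0$ in $L^2(P)$. Hence $\alpha$ has one sign, since otherwise $|\alpha|$ would have a larger Rayleigh quotient. Take $\alpha\ge0$. The eigenvalue equation then gives $\alpha_F>0$ on those workers, so $\lambda g'=\mathbb E[\alpha_Fb_F']>0$ everywhere.

By (5), two such eigenfunctions cannot be orthogonal. Thus $\lambda$ is simple. ∎

**Lemma 4.** *Fix $\eta>0$. If $d\bar m\ge C(P,\Pi,\eta)$, then with probability tending to one, each $z^j$ or its negative differs from $\operatorname{sgn}(r_i-x_0)$ on at most $\eta K/2$ items.*

*Proof.* The number of pairs satisfies
$$
\frac nK\to\frac d{2m}\,\mathbb E\Big\lfloor\tfrac12\,\mathrm{Poisson}(m/2)\Big\rfloor\ge c\,d\bar m .
$$
Condition on the latents and the workloads, and let $\bar A$ be the conditional mean of $A$. By the law of large numbers and equicontinuity, $K\bar A_{ij}=T(r_i,r_j)+o_P(1)$ uniformly in $i,j$.

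For sign vectors $p,q$, the variables $(p^\top v_e)(v_f^\top q)$ are independent and lie in $[-1,1]$. Hoeffding's inequality and a union bound give
$$
\max_{p,q}\,p^\top(A-\bar A)q\le2K\sqrt{K/n},
$$
except with probability $4^Ke^{-2K}$.

Grothendieck's inequality states that $|\langle H,X\rangle|\le2\max_{p,q}p^\top Hq$ whenever $X\succeq0$ has diagonal entries at most one. Hence $|\langle A-\bar A,X\rangle|\le4(K/n)^{1/4}$ on the feasible set of (1).

Let $u$ be the unit vector proportional to $(g(r_i))_i$, and let $\lambda_2<\lambda$ be the second eigenvalue of $T$. Approximating $T$ uniformly by step kernels gives
$$
u^\top\bar Au\to\lambda,\qquad \bar A\preceq\lambda_2I+(\lambda-\lambda_2)uu^\top+o_P(1)I .
$$
The matrix $uu^\top$ is feasible once $B>2\|g\|_\infty^2$. The solution of (1) therefore has $u^\top Xu\ge1-\theta$, where $\theta=C(d\bar m)^{-1/4}$.

The eigenvalues of $X$ other than the largest then sum to at most $\theta$. So its top unit eigenvector satisfies $\langle\hat u,u\rangle^2\ge1-2\theta$, and $\min_\pm\|\hat u\pm u\|_2^2\le4\theta$. The fraction of sign errors is at most $P(|g|\le h)+4\theta/h^2+o_P(1)$. Choose $h$ small and then $d\bar m$ large. ∎

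## B Proof of Lemma 1

### B.1 Good labels concentrate the posteriors

For a channel with $\phi(x)=\mathbb E[z\mid x]$, put
$$
a_F=\int b_F\phi\,dP,\qquad G(x)=\mathbb E[a_Fb_F(x)].
$$
When a worker compares two independent labeled items, $Y'(z_k-z_l)/2$ has conditional mean $a_F$. A grade of the form (2), given to an item with reward $x$, therefore has mean $G(x)$.

First take $\phi=\operatorname{sgn}(\cdot-x_0)$. By (5), $G'=\mathbb E|a_F||b_F'|$, which is continuous and positive. In the Boltzmann-rational case we also have
$$
\partial_\beta a_{F_\beta}=\tfrac14\iint(x-y)\operatorname{sech}^2\!\big(\beta(x-y)/2\big)\big(\phi(x)-\phi(y)\big)\,dP\,dP\ge c .
$$
A good channel, after a possible sign change, is within $2\eta$ of this $\phi$ in $L^1(P)$. Fix $\eta$ so small that every good channel gives both labels probability at least $\eta$ and, in that orientation, satisfies
$$
G'\ge c,\qquad\text{and in the Boltzmann-rational case}\quad\partial_\beta a_{F_\beta}\ge c. \tag{6}
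$$

We claim that the labeled item tree of any depth yields a good label for its root. This holds at depth $0$. Suppose it holds at depth $t$, and consider a root of depth $t+1$ with $n$ comparisons.

Of their workers, $n'\sim\mathrm{Bin}(n,1-e^{-m})$ have a further comparison. These give $n'$ conditionally independent grades with mean $G(x)$. Project their average onto the range of $G$ and invert. By (6), the resulting estimate satisfies
$$
\mathbb E\big[|\hat x-x|^4\mid n\big]\le C\,\mathbb E\big[(1+n')^{-2}\mid n\big]\le C(1+n\bar m)^{-2}. \tag{7}
$$
Averaging over $n\sim\mathrm{Poisson}(d)$ gives $C(d\bar m)^{-2}$. Since $P$ is atomless, $\operatorname{sgn}(\hat x-x_0)$ is good when $d\bar m$ is large. This proves the claim, and (7) holds at every positive depth.

### B.2 The effect of one comparison

Let $\nu$ be a probability measure on a metric space, and let $\Psi$ be a bounded continuous map into a Banach space. Let $\ell,\ell'$ take values in $[\kappa,2]$, with $\operatorname{Lip}(\ell)\le C$. Write $\nu_\ell$ for the probability measure proportional to $\ell\nu$. Symmetrization gives
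$$
\int\Psi\,d\nu_{\ell'}-\int\Psi\,d\nu_\ell
=\frac{\iint(\Psi(x)-\Psi(y))\big(\ell'(x)\ell(y)-\ell(x)\ell'(y)\big)\,d\nu\,d\nu}{2\int\ell\,d\nu\int\ell'\,d\nu}.
$$
With $\delta=\ell'-\ell$, the second factor of the integrand is $\delta(x)\ell(y)-\ell(x)\delta(y)$. Writing $|\delta|_{\rm L}=\sup|\delta|+\operatorname{Lip}(\delta)$, we obtain
$$
\Big\|\int\Psi\,d\nu_{\ell'}-\int\Psi\,d\nu_\ell\Big\|
\le C|\delta|_{\rm L}\iint\|\Psi(x)-\Psi(y)\|\operatorname{dist}(x,y)\,d\nu\,d\nu. \tag{8}
$$

We use two further facts. Integration by parts gives $|\int h\,d(\mu-\mu')|\le C\operatorname{Lip}(h)\|\mu-\mu'\|$. Also, if $\nu$ is a posterior for $x$ and $\hat x$ is computed from the same observations, then
$$
\mathbb E\iint\operatorname{dist}^p\,d\nu\,d\nu\le2^p\,\mathbb E\operatorname{dist}(x,\hat x)^p. \tag{9}
$$

### B.3 The recursion

Put $\Delta_t=\mathbb E\|\mu_t-\mu_t^Q\|^2$ and $\Gamma_t=\mathbb E\|\bar F_t-\bar F_t^Q\|_*^2$. Starting from the labeled tree, we reveal the true leaf rewards below one comparison of the root at a time.

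**Worker root.** Suppose the root has $n$ comparisons. One with outcome $Y$, between items whose subtree posteriors are $\mu_k$ and $\mu_l$, contributes the likelihood $1+Y\iint F\,d\mu_k\,d\mu_l$. Revealing its leaves changes this function of $F$ by some $\delta$ with
$$
|\delta|_{\rm L}\le C\big(\|\mu_k-\mu_k^Q\|+\|\mu_l-\mu_l^Q\|\big),
$$
where the metric is $\|\cdot\|_*$.

The right side does not involve $Y$. It is therefore independent of the posterior $\nu$ formed from the other $n-1$ comparisons. Apply (8) with $\Psi(F)=F$, followed by Cauchy–Schwarz and (9). This gives
$$
\Gamma_t\le C\,\mathbb E[n^2w_{n-1}]\,\Delta_t, \tag{10}
$$
where $w_n$ is the least value of $\mathbb E\|F-\hat F\|_*^4$ over estimates from $n$ labeled branches.

**Item root.** A comparison with the root on the left contributes $1+Y\int\bar F(x,y)\,d\mu(y)$. Here $\bar F$ and $\mu$ come from the subtrees of the worker and the opponent. The other side is symmetric. The bound on the mixed derivative gives
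$$
|\delta|_{\rm L}\le C\big(\|\bar F_t-\bar F_t^Q\|_*+\|\bar F_t^Q\|_*\,\|\mu_t-\mu_t^Q\|\big).
$$
The two subtrees are independent of each other and of the posterior $\nu$ from the other comparisons.

Take $\Psi(x)$ to be the point mass at $x$, so that $\|\Psi(x)-\Psi(y)\|=|x-y|^{1/2}$. By (8) and Jensen's inequality, the squared change in the root posterior is at most
$$
C|\delta|_{\rm L}^2\iint|x-y|^3\,d\nu\,d\nu .
$$

The successive posteriors form a martingale in a Hilbert space, so their expected squared changes add. Let $v_n$ be the least value of $\mathbb E|x-\hat x|^3$ over estimates from $n$ labeled branches. Since $\mathbb E[nv_{n-1}]=d\,\mathbb Ev_n$ for Poisson $n$,
$$
\Delta_{t+1}\le C\,d\,\mathbb E[v_n]\,\Big(\Gamma_t+\Delta_t\,\mathbb E\|\bar F_t^Q\|_*^2\Big). \tag{11}
$$
By (7), $\mathbb Ev_n\le C(d\bar m)^{-3/2}$.

### B.4 Contraction

**Regular crowds.** Here $w_n\le C$, so (10) and (11) give
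$$
\Delta_{t+1}\le Cd(d\bar m)^{-3/2}(1+m)^2\Delta_t .
$$
The factor is at most $1/2$ under the second case of (3).

**Boltzmann-rational crowds.** Inverting $a_{F_\beta}$ by (6), and using $\|F_\beta-F_{\beta'}\|_*\le C|\beta-\beta'|$, gives $w_n\le C(1+n)^{-2}$. Hence
$$
\Gamma_t\le C\,\mathbb P(n\ge1)\,\Delta_t\le C\bar m\Delta_t .
$$
Let $f(u)=\mathbb E\tanh(\beta u/2)$.

Suppose first that $f\equiv0$. A worker with no further comparison then has posterior mean zero, so $\mathbb E\|\bar F^Q_t\|_*^2\le C\bar m$. The factor in (11) is at most $C(d\bar m)^{-1/2}$.

Now suppose that $f\not\equiv0$. This function is odd, real analytic, and has a limit at infinity, so it is neither constant nor periodic. Define
$$
\psi_{x,x'}(y)=\frac{f(x-y)-f(x'-y)}{x-x'},\qquad \psi_{x,x}(y)=f'(x-y).
$$
Each of these functions has finitely many zeros in $[-R,R]$. They therefore form a compact subset of $L^2(P)\setminus\{0\}$. Hence there are Lipschitz functions $h_1,\dots,h_k$ with $\max_i|\langle\psi_{x,x'},h_i\rangle|\ge2c$ for all $x,x'$.

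For $t\ge1$, each opponent has an estimate from its own subtree with $\mathbb E|\hat y-y|\le C(d\bar m)^{-1/2}$. Let $W=\pm1$ record whether the root won. For large $d\bar m$, the conditional mean $H(x)$ of the bounded vector $(Wh_i(\hat y))_i$ satisfies
$$
\|H(x)-H(x')\|_\infty\ge c|x-x'| .
$$
Matching $H(\hat x)$ as closely as possible to the average of these vectors gives $v_n\le C(1+n)^{-3/2}$. The factor in (11) is then at most $Cd^{-1/2}$.

In every case, $\Delta_{t+1}\le\Delta_t/2$ for $t\ge1$. Together with $\Delta_t\le2R$ and (10), this proves Lemma 1. ∎

## C Proof of Theorem 1

Fix $t$ and let $K\to\infty$. We use the standard branching approximation: a fixed number of random nodes have, with probability $1-o(1)$, disjoint tree neighborhoods, whose shapes converge in law to those of Section 5.1. With the same probability, these trees meet no gold node and no comparison that was set aside.

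### C.1 Signatures determine the posteriors

By Lemma 4, the empirical law of $(r_i,z_i^j)$ is within Wasserstein distance $o_P(1)$ of a good channel $Q_j$. Such a channel is obtained by transporting the first coordinate monotonically to $P$. If the result is not good, take a fixed good channel instead. The $Q_j$ all have the same distribution.

For item $i$, let $\mu_i$ be its tree posterior given the true leaf rewards. Let $\hat\mu_i$ be its posterior given its signature, computed with the channel $Q_j$ named there. Use the prior when either is undefined. Define $\bar F_s$ and $\hat F_s$ likewise for workers. These objects appear only in the analysis.

We claim that there are positive $\delta_t\to0$ with
$$
\limsup_K\ \mathbb E\Big[\frac1K\sum_i\|\mu_i-\hat\mu_i\|+\frac1M\sum_s\|\bar F_s-\hat F_s\|_*\Big]\le\delta_t. \tag{12}
$$

The expected size of a tree is at most exponential in $t$, so it exceeds $n_t$ with probability tending to zero as $t\to\infty$. A smaller tree meets all $J$ halves with probability at most $(1-2^{-n_t})^J\le e^{-t}$. Null signatures are therefore negligible.

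Fix a shape $S$ with at most $n_t$ comparisons and an index $j$. Condition on all latents, on half $j$, and on $z^j$. The remaining main comparisons form an independent Poisson process. A random root has shape $S$ and index $j$ exactly when three things happen:

- its exploration in that process has shape $S$;
- its interior nodes are untouched by half $j$;
- every earlier half meets the tree.

The fractions of untouched items and workers converge to constants. So the conditional probability of this event converges to a constant $p_{S,j}$. Moreover, $\sum_jp_{S,j}$ is at most the limiting probability $p_S$ of the shape.

Given the event, the interior nodes are asymptotically independent and uniform among untouched nodes. The empirical laws of their latents converge to $P$ and $\Pi$. The leaves are asymptotically independent and uniform among all items, so their reward–label pairs have law close to $Q_j$.

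All likelihood factors lie in $[\kappa,2]$ and are Lipschitz. Thus the expectation of $\|\mu_i-\hat\mu_i\|$ over the tree's outcomes is Lipschitz in its latents, uniformly over good channels. The contribution of $(S,j)$ is consequently
$$
p_{S,j}\,\mathbb E f_S(Q_j)+o(1),\qquad\text{where } f_S(Q)=\mathbb E\big[\|\mu_t-\mu_t^Q\|\mid S\big].
$$
The sum over $(S,j)$ is at most $\mathbb E\sum_Sp_Sf_S(Q_1)+o(1)$. Lemma 1 bounds this by $\sqrt{C'}\,2^{-t/2}+o(1)$. The same argument applies to workers, which proves (12).

### C.2 Some ordering of signatures is nearly optimal

Let $s_h(u)$ be $u/h$ clipped to $[-1,1]$, with $h=\sqrt{\delta_t}$. Put
$$
\omega(\mu,\mu')=\iint s_h(x-y)\,d\mu(x)\,d\mu'(y).
$$
Define $\hat\tau(\pi)$ like $\tau(\pi)$, with $\omega(\hat\mu_i,\hat\mu_j)$ in place of $\operatorname{sgn}(r_i-r_j)$.

For any informed ranking $\pi$,
$$
\frac1{K^2}\sum_{i\ne j}\operatorname{sgn}(\pi_i-\pi_j)\big(s_h(r_i-r_j)-\omega(\mu_i,\mu_j)\big)\to0\quad\text{in }L^2. \tag{13}
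$$
To see this, expand the square as an average over four items. Condition on the data, all auxiliary randomness, and the latents outside the interiors of their four trees. Except on an event of probability $o(1)$, this determines $\pi$. The likelihood then factorizes, so the four rewards are independent with their tree posteriors as laws. The product of the two centered terms has mean zero.

Replacing $\operatorname{sgn}$ by $s_h$, and $\mu_i$ by $\hat\mu_i$, causes errors that are bounded uniformly over rankings. Hence every informed $\pi$ satisfies
$$
|\tau(\pi)-\hat\tau(\pi)|\le\Xi+o_P(1),
$$
for a single random variable $\Xi$ with
$$
\limsup_K\mathbb E\,\Xi\le\mathbb P(|r_1-r_2|\le h)+C\delta_t/h .
$$
This bound tends to zero with $t$.

Let $\mathcal S$ be the set of rankings in step 5. The maximum of $\hat\tau$ over all rankings is attained in $\mathcal S$. Indeed, items with the same signature have the same $\hat\mu$ and contribute zero against each other. With all other items fixed, we may move them all to the best gap. That gap can be chosen outside any block already formed, because the objective is linear across such a block. Repeating this for each signature proves the claim.

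Reversing a ranking negates $\hat\tau$, and $\mathcal S$ consists of boundedly many estimators. Therefore
$$
|\tau(\tilde\pi)|\le\max_{\pi\in\mathcal S}\tau(\pi)+2\Xi+o_P(1). \tag{14}
$$

### C.3 The grades find that ordering

Condition on the rewards, the main data and the labels. The graders give $\Theta(K/\log K)$ independent grades to uniformly random items. The expected number of anchors is $K\exp(-O((\log\log K)^2))$. By bounded differences, $|\mathcal A|=K^{1-o(1)}$ with probability tending to one. Given its size, $\mathcal A$ is a uniform subset.

A grade of item $i$ has mean $G_K(r_i)$, where $G_K$ is the function $G$ computed from the empirical law of $(r_i,z_i^1)$. By (6), $\varsigma G_K'\ge c/2$ with probability tending to one, where $\varsigma=\pm1$ is the orientation of $z^1$. Each anchor score has variance at most $1/\log\log K$.

Since $P$ is atomless, it follows that
$$
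\operatorname{sgn}(\bar\xi_i-\bar\xi_j)=\varsigma\operatorname{sgn}(r_i-r_j)
$$
for all but an $o_P(1)$ fraction of anchor pairs. The agreement measured in step 5 is thus $\varsigma\tau(\pi)+o_P(1)$, simultaneously for $\pi\in\mathcal S$. Hence $|\tau(\hat\pi)|\ge\max_{\mathcal S}\varsigma\tau-o_P(1)$.

The argument for (14) applies equally to $-\tau$, so (14) holds with $\varsigma\tau$ on the right. This proves the first assertion of the theorem.

For the rate, order the signatures by the means $\hat r_i$ of $\hat\mu_i$. By (7) and (12), the expected average of $|\hat r_i-r_i|$ is at most $C(d\bar m)^{-1/2}+C\delta_t+o(1)$. A misordered pair has $|r_i-r_j|$ at most twice the larger of its two errors. If $P$ has a bounded density, the fraction of such pairs is at most $C$ times the average error, plus $o_P(1)$. This ordering and its opposite both lie in $\mathcal S$, which proves the last assertion.

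### C.4 Worker reliability

A signature shared by a fraction $p$ of the workers receives $pK^{1-o(1)}$ tests between anchors in conditional expectation. The tests are independent of the signatures and grades, given the latents. By C.3, $\varsigma\hat\rho_s$ is within $o_P(1)$ of the average reliability in the signature class of $s$, outside classes of vanishing total size.

Class averages minimize squared error among functions of the signature, and $\rho(\hat F_s)$ is such a function. Therefore
$$
\mathcal L(\hat\rho)\le V+\frac4M\sum_s\|\hat F_s-\bar F_s\|_*+o_P(1),
\qquad V=\frac1M\sum_s\big(\rho(\bar F_s)-\rho(F_s)\big)^2 .
$$

The argument for (13), applied to two worker trees, shows for each sign that
$$
\frac1M\sum_s\big(\pm\tilde\rho_s-\rho(\bar F_s)\big)\big(\rho(\bar F_s)-\rho(F_s)\big)=o_P(1).
$$
Expanding the square gives $\mathcal L(\tilde\rho)\ge V-o_P(1)$. Now (12) completes the proof. ∎

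## D Proofs for the Sharp Threshold

### D.1 Proof of Lemma 2

We may assume that both entropies are finite. The integral defining $\Phi$ vanishes if $\mu=\Pi\otimes\Pi$, and also if $\nu=P\otimes P$. Subtracting these product measures and applying Pinsker's inequality gives
$$
\Phi\le\sqrt{2I(\mu)}\,\sqrt{4I(\nu)} .
$$
This settles the case $\Lambda=1$. Now assume (4).

**Decomposition.** Write $F_\beta(x,y)=b_\beta(x)-b_\beta(y)+\varphi_\beta(x,y)$. The function $\varphi_\beta$ integrates to zero in each argument. It changes sign when $\beta$ is negated, and when $(x,y)$ is negated. Since $|\tanh u-u|\le|u|^3/3$, we have $|\varphi|\le R^3$. The cross terms in $\Phi$ vanish, so
$$
\Phi=2\int b_\beta(x)b_{\beta'}(x')\,d\mu\,d\nu+\int\varphi_\beta(x,y)\varphi_{\beta'}(x',y')\,d\mu\,d\nu\,d\nu. \tag{15}
$$

The function $b_\beta(x)$ is odd in both arguments. Because $\operatorname{sech}^2u\ge0.99$ for $|u|\le0.1$, it equals $\beta x/2$ times a factor in $[0.99,1]$. Testing against linear functions gives
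$$
\sqrt\lambda\ge\tfrac{0.99}{2}\sqrt{\mathbb E\beta^2\,\mathbb Er^2},\qquad\text{so}\quad\lambda\ge R^2/37 .
$$

**An inequality for one measure.** For a law $\zeta$ with $D(\zeta\|P)<\infty$, put
$$
a=\lambda^{-1/2}\Big\|\int b_\cdot(x)\,d\zeta(x)\Big\|_{L^2(\Pi)},\qquad s=2D(\zeta\|P)-a^2 .
$$
Then $a=\int f\,d\zeta$, where $f(x)=\lambda^{-1/2}\langle h,b_\cdot(x)\rangle$ for some unit vector $h$. This $f$ is odd, with
$$
\mathbb E_Pf^2\le1,\qquad |f(x)|\le\frac{|x|}{0.99\sqrt{\mathbb Er^2}} .
$$
By (4), $f^2\le3.1$ and $\mathbb E_Pf^4\le2.1$. For $k\ge3$ it follows that $\mathbb E_Pf^{2k}\le2.1\cdot3.1^{k-2}\le(2k-1)!!$. Comparing power series gives
$$
\mathbb E_Pe^{af}\le e^{a^2/2}-0.9\,a^4/24 .
$$
Now use $D(\zeta\|P)\ge a^2-\log\mathbb E_Pe^{af}$ and $a^2\le3.1$. We obtain
$$
s\ge0.075\,e^{-1.55}a^4\ge a^4/64. \tag{16}
$$
The same argument applies with $\beta$ and $r$ exchanged.

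Let $\zeta^+$ be the symmetrization of $\zeta$, and write $d\zeta=(1+w)\,d\zeta^+$ with $w$ odd. Put $e=\|\zeta^+-P\|_1$ and $o=\|\zeta-\zeta^+\|_1$. We have $D(\zeta\|P)=D(\zeta^+\|P)+D(\zeta\|\zeta^+)$. Pinsker's inequality, applied to the first term and conditionally on $|x|$ to the second, gives
$$
2D(\zeta\|P)\ge e^2+\int w^2\,d\zeta^+ .
$$
By Cauchy–Schwarz, $a^2\le(1+1.55e)\int w^2\,d\zeta^+$. Hence
$$
s\ge e^2-1.55a^2e\ge e^2-12.4\,e\sqrt s,
$$
and therefore
$$
e\le13\sqrt s,\qquad o\le\min\big\{1,\sqrt{2D(\zeta\|P)}\big\}. \tag{17}
$$

The symmetries of $\varphi$ make it pair only the odd part of one measure with the centered even part of another. Thus
$$
\Big|\iint\varphi_\beta\,d\zeta\,d\zeta'\Big|\le R^3(oe'+eo'). \tag{18}
$$

**Averaging.** Disintegrate $\nu$ given $x'$ and $\mu$ given $\beta$. Apply the preceding bounds to $\zeta=\nu(\cdot\mid x')$, and put
$$
v^2=2I(\nu),\qquad \bar a^2=\mathbb Ea^2,\qquad S=\mathbb Es=v^2-\bar a^2 .
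$$
The first integral in (15) is the expectation, over independent $\beta$ and $x'$, of
$$
\int b_\beta(x)\,d\nu(x\mid x')\cdot\int b_{\beta'}(x')\,d\mu(\beta'\mid\beta).
$$
By Cauchy–Schwarz and the version of (16) for $\beta$, it is at most $\lambda\bar a\sqrt{2I(\mu)}$.

For the second integral, apply (17) and (18) to the factor $\varphi_\beta$, and Pinsker's inequality to the factor $\varphi_{\beta'}$. This bounds it by $26R^6\min(1,v)\sqrt S\sqrt{2I(\mu)}$. Since $26R^6\le0.1\lambda$,
$$
\Phi\le2\lambda\sqrt{2I(\mu)}\,\Big(\bar a+\tfrac1{20}\min(1,v)\sqrt S\Big).
$$

It remains to bound the bracket by $v$, and we may assume $v>0$. By (16), $\bar a^2\le8\sqrt S$. Thus $v^2\le(8+v)\sqrt S$, which gives $v\min(1,v)\le9\sqrt S$. It follows that
$$
v-\bar a\ge\frac S{2v}\ge\tfrac1{18}\min(1,v)\sqrt S .
$$
Hence $\Phi\le2\lambda\sqrt{2I(\mu)}\,v=4\lambda\sqrt{I(\mu)I(\nu)}$. ∎

### D.2 Proof of Theorem 2(b)

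Let $\theta=(\beta,r)$ be the truth and $\theta'$ a draw from the posterior. Let $\hat\mu$ and $\hat\nu$ be the empirical laws of $(\beta_s,\beta_s')$ and $(r_i,r_i')$. We first show that $\hat\nu\to P\otimes P$ in probability.

Let $\mathcal R(\theta)$ be the likelihood ratio against fair-coin outcomes, and let $Z$ be its prior average. Under fair coins, the expectation of $\mathcal R(\theta)\mathcal R(\theta')$ for fixed parameters is $e^{N\Phi(\hat\mu,\hat\nu)}$. Under the model, $\mathbb P(Z\le e^{-\delta K})\le e^{-\delta K}$.

Fix $h>0$. Let $\mathcal E$ be the closed set of pairs $(\mu,\nu)$ whose marginals are within Wasserstein distance $\delta$ of the priors, with $\nu$ at distance at least $h$ from $P\otimes P$. Bayes' formula gives
$$
\mathbb P\big((\hat\mu,\hat\nu)\in\mathcal E\big)\le e^{-\delta K}+e^{\delta K}\,\mathbb E_{\rm ind}\big[\mathbf 1_{\mathcal E}\,e^{N\Phi}\big],
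$$
where $\theta$ and $\theta'$ are independent prior draws on the right.

By Sanov's theorem and Varadhan's upper bound (Dembo and Zeitouni, 1998), the logarithm of the last expectation is at most
$$
\sup_{\mathcal E}\big(N\Phi(\mu,\nu)-MI(\mu)-KI(\nu)\big)+o(K).
$$
At $\delta=0$, Lemma 2 and the AM–GM inequality give $N\Phi\le(1-\epsilon)(MI(\mu)+KI(\nu))$. The supremum is then at most $-c_hK$ for some $c_h>0$. By compactness and upper semicontinuity, it is at most $-c_hK/2$ for small $\delta$ and large $K$. Taking also $\delta<c_h/4$ shows that $\mathcal E$ has vanishing probability.

Both $\theta$ and $\theta'$ have the prior law, so their empirical marginals converge. Thus $\hat\nu\to P\otimes P$, and the Kendall correlation $\tau(r,r')$ tends to zero.

Finally, let $U_r$ be the array $(\operatorname{sgn}(r_i-r_j))$ scaled to unit norm. For any estimator $\pi$, Cauchy–Schwarz gives
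$$
\mathbb E[\tau(\pi)^2\mid\text{data}]
=\big\langle U_\pi^{\otimes2},\mathbb E[U_r^{\otimes2}\mid\text{data}]\big\rangle
\le\mathbb E[\tau(r,r')^2\mid\text{data}]^{1/2}.
$$
Therefore $\mathbb E\,\tau(\pi)^2\to0$. ∎

### D.3 Proof of Theorem 2(a)

Here constants may also depend on $d,m,\epsilon$. Put
$$
q=\frac{2N}{MK^2},\qquad \gamma=q^2K^3M=\frac{4N^2}{MK},\qquad \ell=\Big\lceil\frac{\log K}{\log(1+\epsilon)}\Big\rceil .
$$
The hypothesis says that $\gamma\lambda^2\ge(1+\epsilon)^2$.

Let $X_{sio}$ be the wins minus the losses of item $i$ against item $o$ before worker $s$. Given the latents, these variables are independent across triples $\{s,i,o\}$ and have variance $q$. Their mean, averaged over $r_o$, is $q\,b_{F_s}(r_i)$.

A *path* $\alpha$ is a sequence $1=i_0,s_1,i_1,\dots,s_\ell,i_\ell=j$, together with opponents $o_h,o_h'$ for $1\le h\le\ell$, all nodes being distinct. Define
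$$
X^\alpha=\prod_{h=1}^\ell X_{s_hi_{h-1}o_h}X_{s_hi_ho_h'},\qquad Z_j=\frac K{(\gamma\lambda)^\ell}\sum_\alpha X^\alpha .
$$

**First moment.** There are $(1+o(1))K^{3\ell-1}M^\ell$ paths. Integrating out their inner nodes and applying Lemma 3 gives
$$
\mathbb E[Z_j\mid r_1,r_j]=(1+o(1))\lambda^{-\ell}T^\ell(r_1,r_j)\to g(r_1)g(r_j)\quad\text{in }L^2, \tag{19}
$$
where $T^\ell$ is the iterated kernel.

**Second moment.** A *pattern* records which positions of two paths hold the same node. Suppose the paths share $k$ triples, and their shared nodes and triples form $c$ connected components. Isolated shared nodes count as components.

There are then $2k+c$ shared nodes, of which $k/2+O(c)$ are workers. The number of pairs with this pattern is at most
$$
(K^{3\ell-1}M^\ell)^2\,K^2\,(K^3M)^{-k/2}\,(C/K)^c .
$$

Given the latents, each shared triple contributes at most $q(1+q)$ in absolute value. Only $O(c)$ other triples contain a shared node, and each contributes at most $q$.

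The remaining triples form $O(c)$ chains of unshared nodes. The kernel $b_F(x)$ is bounded by one and has operator norm $\sqrt\lambda$. Integrating over the opponents and inner nodes of a chain with $h$ triples therefore gives at most $q^h\lambda^{(h-2)/2}$ in absolute value. Hence
$$
|\mathbb EX^\alpha X^{\alpha'}|\le C^cq^{4\ell-k}\lambda^{2\ell-k}.
$$
The pattern contributes at most $C^cK^{2-c}(\gamma\lambda^2)^{-k/2}$ to $\mathbb EZ_j^2$. There are three cases.

- If $c=1$, the paths coincide. The contribution is at most $CK(\gamma\lambda^2)^{-\ell}=o(1)$.
- If $c=2$, the components are an initial and a final segment. There are $O(k+1)$ patterns for each $k$, so their sum is $O(1)$.
- If $c\ge3$, each component is specified by its length, its two positions, and $O(1)$ choices of orientation and end roles. There are at most $(C\ell)^{3c}$ patterns, and their total contribution is $o(1)$.

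Thus $\mathbb EZ_j^2\le C$, even with an absolute value on each term $\mathbb EX^\alpha X^{\alpha'}$.

**Computation.** We use color coding (Alon, Yuster and Zwick, 1995). Color the nodes randomly with $p=4\ell+1$ colors. The sum over paths with distinct colors is computed by dynamic programming in time $2^p\operatorname{poly}(K)$.

Divide this sum by $p!/p^p\ge e^{-p}$, and average over $\lceil e^{2p}\rceil$ colorings. The result is unbiased given the data. By the absolute bound above, its normalized version still has second moment $O(1)$. Since $p=O(\log K)$, the total time is polynomial. We use this version of $Z_j$.

**Rounding.** Let $u(x)=\int\operatorname{sgn}(x-y)\,dP(y)$. By (19) and (5),
$$
\mathbb E\big[Z_j\operatorname{sgn}(g(r_1))\,u(r_j)\big]\to\mathbb E|g|\cdot\langle g,u\rangle>0 .
$$
Clipping $Z_j$ to $[-B,B]$ changes this by at most $C/B$, so it stays positive for a large constant $B$.

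For $j\ne1$, draw a sign $z_j$ whose mean is the clipped value divided by $B$, and set $z_1=1$. Rank the positive items above the negative ones, in random order within each group. The conditional mean of $\tau$ is $K^{-1}\sum_jz_ju(r_j)+o_P(1)$. Therefore
$$
\liminf\mathbb E|\tau|\ge\liminf\mathbb E\big[\tau\operatorname{sgn}g(r_1)\big]>0 .\qquad∎
$$
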